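\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{\textbf{Monotone Equilibrium in Matching Markets with Signaling:}\\
\textbf{Beyond Quasilinearity and Reaction Intervals}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han, Sam and Shin (2024a) obtain a unique stronger monotone competitive signaling equilibrium (CSE) in a matching market with quasilinear utility and an interval of feasible reactions. We show that a stronger monotone CSE exists for \emph{every} non-empty closed set of non-negative reactions, provided that types are continuously distributed and utilities satisfy continuity, monotonicity, single crossing and boundary conditions. For an interval other than $\{0\}$, the outcome is unique if, in addition, utilities are smooth, income effects obey a one-sided Lipschitz bound, and gains from trade vanish exactly at the lowest types. Neither result requires quasilinearity or concavity. Uniqueness extends to no other reaction set: for every closed set with a gap, some quasilinear market satisfying all our assumptions has two different equilibrium outcomes.
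\end{abstract}

\section{Introduction}

A worker chooses her education before she meets firms, and firms read it as evidence of her ability. What they can pay in return is often restricted by a floor, a ceiling or a pay scale. To evaluate such a restriction, one needs to know that the restricted market has an equilibrium, and whether it has only one.

Han, Sam and Shin (2024a, henceforth HSS) study these questions with a continuum of heterogeneous senders and receivers. They define competitive signaling equilibrium (CSE) and identify Criterion D1 with monotonicity in the stronger set order. Their Theorems 4--8 then give a unique stronger monotone CSE. That result requires quasilinear utility, an interval of reactions, a surplus that is concave in a productive action, and a Lipschitz differential equation for beliefs. We remove all four requirements for existence. For uniqueness we remove all but the interval, which we show to be indispensable.

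\paragraph{Existence for every closed reaction set}
Theorem \ref{existence} assumes continuous, monotone utilities with single crossing and boundary conditions (Assumptions A and B). It uses no derivatives. The reaction set may be a grid, a union of pay bands or a Cantor set. With finitely many reactions, we let the action required for each reaction play the role of a price. An unused reaction carries the action that leaves the marginal sender indifferent, and receivers attribute it to her. These unused offers rule out off-path deviations in the limit.

\paragraph{Uniqueness for intervals}
Theorem \ref{uniqueness} adds conditions on gains from trade at the bottom, smoothness, and a one-sided bound on income effects (Assumptions C--E). The bound is automatic under quasilinearity. HSS point out that, without quasilinearity, separation is governed by two coupled non-linear differential equations. We do not solve them. Instead we measure, in units of the reaction, how far apart two equilibria are for a sender and for her partner. The larger of the two distances starts at zero and can grow only through income effects, so it stays at zero. The argument allows actions to jump.

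\paragraph{Gaps and multiple equilibria}
Theorem \ref{gaps} is the converse. Given any closed reaction set with a gap, we construct a quasilinear market that satisfies Assumptions A--E and has two stronger monotone CSEs. In one, nobody is paid above the gap. In the other, all but an arbitrarily small fraction of senders are.

\subsection{Related literature}

The model, the equilibrium notion and the two-threshold form of equilibrium come from HSS. Criterion D1 is due to Cho and Kreps (1987) and Banks and Sobel (1987). Cho and Sobel (1990) and Ramey (1996) establish existence and uniqueness of D1 outcomes without a matching market. The argument that pools form only at the highest reaction is Cho and Sobel's, as adapted by HSS. Mailath (1987) develops the differential equation approach to separation, and Hopkins (2012) applies it to matching.

Han, Sam and Shin (2024b) study a planner's choice of a reaction interval, including the role of risk aversion. We therefore do not claim that non-quasilinear utility is in itself new to this model. Our contribution is existence for all closed reaction sets, uniqueness without separability or concavity, and the converse. Whitmeyer (2026) studies a different source of coarse rewards, namely a designer's classification of actions.

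Our existence proof borrows several ideas. Clearing a market with finitely many contracts, with terms and beliefs attached to untraded ones, follows Gale (1992), Dubey and Geanakoplos (2002) and Azevedo and Gottlieb (2017). Describing monotone strategies by cutoffs and passing to the limit by Helly's theorem follows Athey (2001). The fixed point is supplied by Schmeidler (1973).

\section{Competitive signaling equilibrium}

There is a unit mass of senders with types $z\in(0,1]$ and a unit mass of receivers with types $x\in(0,1]$. Omitting type $0$ allows costs such as $s^2/z$. Both distribution functions are continuous and strictly increasing on $[0,1]$, with no atom at $0$. We relabel receivers so that both equal $G$.

A sender chooses an action in $S=\{\eta\}\cup\mathbb R_+$, where $\eta<0$ means staying out. Her partner chooses a reaction in a non-empty closed set $T\subset\mathbb R_+$. Their utilities are $u(t,s,z)$ and $g(t,s,z,x)$. Staying out yields zero.

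Let $\sigma(z)$ be the action of sender $z$ and $\xi(x)$ the action of the partner chosen by receiver $x$. Let $S^*$ be the range of $\sigma$ without $\eta$. The market reaction function is $\tau:S^*\to T$, the belief is $\mu:S\to\Delta([0,1])$, and the matching function is $m(s)=\xi^{-1}(s)$ for $s\in S^*$.

\begin{definition}\label{cse}
$\{\sigma,\mu,\tau,m\}$ is a CSE if the following hold.
\begin{enumerate}
\item Sender $z$ chooses $\eta$ if $u(\tau(s),s,z)<0$ for all $s\in S^*$, and otherwise maximizes this utility over $S^*$. Receiver $x$ does the same with $\mathbb E_{\mu(s)}g(\tau(s),s,\cdot,x)$. The resulting utilities are $U(z)$ and $V(x)$.
\item Every $s\in S^*$ is chosen by some receiver, and $\sigma$ and $\xi$ have the same distribution.
\item For $s$ in the range of $\sigma$, $\mu(s)$ follows Bayes' rule if $\sigma^{-1}(s)$ has positive mass. Otherwise its support is the closure of $\sigma^{-1}(s)$.
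\item There are no $s\in\mathbb R_+\setminus S^*$, $t\in T$, $z$ and $x$ with $u(t,s,z)>U(z)$ and $\mathbb E_{\mu(s)}g(t,s,\cdot,x)>V(x)$.
\end{enumerate}
\end{definition}

The stability requirement of HSS follows from item 1. A sender with action $s\in S^*$ gains only from a reaction above $\tau(s)$, and every receiver could already have her at $\tau(s)$.\footnote{We adopt three conventions. Staying out is distinct from action $0$. Every on-path action finds a receiver, even if it has zero mass. Item 4 includes receivers who stay out, so that an empty market is not an equilibrium by default. Under the assumptions below, the last convention is immaterial when a positive mass trades: an outside receiver who gains can be replaced by one just above the entry threshold.}

For sets of reals, write $Q\le_c Q'$ if every point of $Q$ is at most every point of $Q'$. This is the stronger set order.

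\begin{definition}
A CSE is \emph{stronger monotone} if $\sigma$, $\tau$, $\operatorname{supp}\mu$ and $m$ are non-decreasing in the stronger set order.
\end{definition}

Theorem 2 of HSS links this property to Criterion D1. All our results concern stronger monotone CSE, and none uses that link.

Write $(t(z),s(z))=(\tau(\sigma(z)),\sigma(z))$ for an entrant and $(t(z),s(z))=(0,0)$ otherwise. Two CSEs have the \emph{same outcome} if they have the same $U$ and $V$, and the same $\sigma$, $\xi$ and $t(\cdot)$ at all but countably many types. Proofs not given in the text are in the appendix.

\section{Stronger monotone CSE}

For a closed interval $Q\subset[0,1]$, let $G_Q$ be $G$ conditioned on $Q$, or the point mass if $Q$ is a point. Put $g(t,s,Q,x)=\int g(t,s,z,x)\,dG_Q(z)$. When $g$ is continuous, this is jointly continuous in $t,s,x$ and the endpoints of $Q$. We maintain the following assumptions throughout.

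\begin{description}
\item[Assumption A] (i) $u$ is continuous on $\mathbb R_+^2\times(0,1]$, strictly increasing in $t$ and strictly decreasing in $s$. Also $u(0,0,z)=0$, and for each $(t,z)$ we have $u(t,s,z)<0$ for large $s$.

(ii) If $(t',s')\ge(t,s)$ are distinct and $z'>z$, then $u(t',s',z)\ge u(t,s,z)$ implies $u(t',s',z')>u(t,s,z')$.

\item[Assumption B] (i) $g$ is continuous on $\mathbb R_+^2\times[0,1]^2$, strictly decreasing in $t$ and non-decreasing in $s,z,x$. Also $g(0,0,0,0)\ge0$.

(ii) For $s>0$, $g$ is strictly increasing in $z$ when $x>0$, and in $x$ when $z>0$. At $s=0$, either $g$ is strictly increasing in $z$ whenever $x>0$, or it does not depend on $z$.

(iii) Let $(t',s')\ge(t,s)$, $Q\le_cQ'$ and $x'>x>0$. If $g(t',s',Q',x)\ge g(t,s,Q,x)$, the same inequality holds at $x'$. It is strict there if $Q\ne Q'$ and $s'>0$.

(iv) If $T$ is unbounded, then for all large $t$ no $s$ satisfies both $u(t,s,1)\ge0$ and $g(t,s,1,1)\ge0$.
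\end{description}

Assumption B(iii) holds if $g$ has non-decreasing differences in $((t,s,z),x)$, and strictly increasing differences in $(z,x)$ for $s>0$.

By Assumption A, a pair $(t,s)$ that gives some sender non-negative utility does so for all higher senders. Hence the large reactions in B(iv) appear neither on the path nor in a profitable deviation. Truncating $T$ at a high level leaves the set of CSEs unchanged, so we take $T$ to be compact. Let $\bar t=\max T$ and fix $\bar s$ with $u(\bar t,\bar s,1)<0$. No sender accepts an action $s\ge\bar s$ for a feasible reaction.

\begin{lemma}\label{basic}
In a stronger monotone CSE:
\begin{enumerate}
\item[(a)] $U$ and $V$ are continuous and $\tau$ is strictly increasing. On the path, $\mu(s)=G_Q$ with $Q=\operatorname{cl}\sigma^{-1}(s)$. Also $\xi(z)=\sigma(z)$ at every continuity point $z<1$ of $\sigma$.
\item[(b)] There are no $z$, $x$, $t\in T$ and $s\in\mathbb R_+$ such that
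\[
s>\sigma(z),\qquad u(t,s,z)>U(z),\qquad g(t,s,z,x)>V(x).
\]
\end{enumerate}
\end{lemma}

We construct an equilibrium from finite approximations. Fix a finite $F\subset T$ and $\varepsilon\in(0,1]$. List $\{0\}\cup F$ as $0=t_0<\dots<t_N$. Given cutoffs $0=q_0\le q_1\le\dots\le q_{N+1}=1$, put $Q_k=[q_k,q_{k+1}]$ and $s_0=0$, and define $s_k$ by
\begin{equation}\label{rung}
u(t_k,s_k,\max\{q_k,\varepsilon\})=u(t_{k-1},s_{k-1},\max\{q_k,\varepsilon\}).
\end{equation}
We call $(t_k,s_k,Q_k)$ \emph{rung} $k$ of a \emph{ladder}. It gives receiver $x$ the payoff $\pi_k(x)=g(t_k,s_k,Q_k,x)$, with one exception: if $0\notin T$, rung $0$ means staying out and $\pi_0=0$. A rung is \emph{used} if $q_k<q_{k+1}$.

The ladder is an \emph{equilibrium ladder} if each used rung $k$ is best among all rungs, used or not, for every receiver in $Q_k$ and every sender $z\ge\varepsilon$ in $Q_k$.

\begin{lemma}\label{ladder}
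An equilibrium ladder exists for every $(F,\varepsilon)$.
\end{lemma}

\begin{lemma}\label{limit}
Let $F_1\subset F_2\subset\cdots$ be finite subsets of $T$ with dense union. For each $n$, take any equilibrium ladder for $(F_n,1/n)$, and put $t^n(z)=t_k$ for $z\in[q_k,q_{k+1})$. There is a stronger monotone CSE such that, along a subsequence, $t^n(z)\to t(z)$ for all but countably many $z$.
\end{lemma}

\begin{theorem}[Existence of stronger monotone CSE]\label{existence}
Under Assumptions A and B, a stronger monotone CSE exists for every non-empty closed $T\subset\mathbb R_+$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{limit} to the ladders given by Lemma \ref{ladder}.
\end{proof}

\section{Unique stronger monotone CSE}

For uniqueness we restrict gains from trade at the bottom, and we bound income effects.

\begin{description}
\item[Assumption C] (i) If $t>0$ and $u(t,s,z)\ge0$ for all $z$, then $g(t,s,0,0)<0$.

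(ii) For each $z>0$ there are pairs $(t,s)$, with $s>0$ and $t$ arbitrarily small, such that $u(t,s,z)>0$ and $g(t,s,z,z)>g(0,0,0,z)$.

\item[Assumption D] (i) Where all arguments are positive, $u_t,u_s,g_t,g_s,g_z$ exist and are continuous, and $u_t>0>g_t$.

(ii) For each $b>0$ there is $L\ge0$ such that each $R\in\{-u_s/u_t,\,-g_s/g_t,\,-g_z/g_t\}$ satisfies
\[
R(t',\cdot)-R(t,\cdot)\le L(t'-t)
\]
for $0<t<t'\le b$, $0<s\le b$ and all positive types.

\item[Assumption E] If $t>0$ and $u(t,s,z)\ge0$ for all $z$, then $g(t,s,[0,1],0)<0$.
\end{description}

Assumption C(i) says that the lowest pair has no surplus to divide. Assumption C(ii) is automatic if $g$ is strictly increasing in $z$ at $s=0$. Assumption E strengthens C(i) by letting the lowest receiver draw his partner from the whole population. We fix $L$ for $b=\max\{\bar t,\bar s\}$.

These assumptions cover the markets of HSS, where $u=t-c(s,z)$ and $g=v(x,s,z)-t$. Their Assumptions 1 and 4 give A, and their Assumptions 2, 3, 5 and 7 give B. Their normalization of the lowest pair's efficient action and surplus to zero gives C(i). When $v(x,0,z)=0$, their Inada conditions give C(ii). Assumption D holds with $L=0$, and their Assumption 7 gives E. Assumption D also holds for any twice continuously differentiable $u$ and $g$ with $u_t>0>g_t$ on the closed domain, separable or not.

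\paragraph{Example 1}
Let $u=\varphi(t)-c(s,z)$ and $g=v(x,s,z)-\psi(t)$, with $c_s,v_s,v_z$ continuous. Let $\varphi$ be concave and $\psi$ convex, both increasing bijections of $\mathbb R_+$ that are continuously differentiable for $t>0$. Measure reactions by $\varphi(t)$, which maps intervals to intervals. In these units the sender's marginal rate does not depend on the reaction, and the receiver's rates are non-increasing in it. So Assumption D holds with $L=0$, even if $\varphi'(0)=\infty$.

\bigskip

Until Section \ref{secgaps}, $T$ is an interval with $\bar t>0$. Given a stronger monotone CSE, define
\[
z_\ell=\inf\{z:\sigma(z)\ne\eta\},\qquad z_h=\inf\{z:t(z)=\bar t\},\qquad \inf\emptyset=1.
\]
If $z_h=0$, all senders enter, choose the same action and receive $\bar t$. We call this a \emph{universal pool}.

\begin{lemma}\label{shape}
Under Assumptions A--C, every stronger monotone CSE is well-behaved: types below $z_\ell$ stay out, $t(\cdot)$ and $s(\cdot)$ are strictly increasing on $(z_\ell,z_h)$, and types above $z_h$ pool at $\bar t$. If $z_h>0$, then $t(z)$, $s(z)$ and $V(z)$ tend to $0$ as $z\downarrow0$.
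\end{lemma}

\subsection{Separating part}

The next lemma bounds the growth of the distance between two indifference curves, both capped at $\bar t$. For $t\ge0$ define
\begin{align}
\Phi(t)&=\max\{t'\in[0,\bar t]:u(t',s',z)\le u(t,s,z)\},\label{phi}\\
\Psi(t)&=\max\{t'\in[0,\bar t]:g(t',s',z',x)\ge g(t,s,z,x)\}.\label{psi}
\end{align}
Here $0\le s\le s'\le\bar s$ and all types are positive. In (\ref{psi}) we also require $s>0$ and $z\le z'$. Both functions equal $\bar t$ for $t\ge\bar t$.

\begin{lemma}\label{transport}
Under Assumptions A, B and D, $\Phi$ and $\Psi$ are non-decreasing and Lipschitz, with constants $e^{L(s'-s)}$ and $e^{L(s'-s+z'-z)}$ respectively.
\end{lemma}

We can now compare two equilibria, indexed by $1$ and $2$.

\begin{proposition}\label{separate}
Under Assumptions A--D, take two stronger monotone CSEs with $y=\min\{z_h^1,z_h^2\}>0$. Then $U_1=U_2$ and $V_1=V_2$ on $(0,y]$. Their actions and reactions agree at all but countably many types in $(0,y)$.
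\end{proposition}

\subsection{Pooling part}

If $z_h>0$, define $s^*$ by $u(\bar t,s^*,z_h)=U(z_h)$. The reaction $\bar t$ constrains utilities even when nobody receives it.

\begin{lemma}\label{ceiling}
Under Assumptions A--C, a stronger monotone CSE with $z_h>0$ has $s^*>0$ and
\[
u(\bar t,s^*,z)\le U(z),\qquad g(\bar t,s^*,[z_h,1],x)\le V(x)\qquad\text{for all }z,x.
\]
If $z_h<1$, then $s^*$ is the pooled action and the second inequality binds at $x=z_h$.
\end{lemma}

\begin{theorem}[Uniqueness of stronger monotone CSE]\label{uniqueness}
Let $T\ne\{0\}$ be a non-empty closed interval in $\mathbb R_+$, and let Assumptions A--D hold. A stronger monotone CSE exists, and every one is well-behaved. Any two have the same outcome unless both are universal pools. In particular, the outcome is unique if Assumption E holds or $T$ is unbounded.
\end{theorem}

\begin{proof}
Theorem \ref{existence} and Lemma \ref{shape} give the first claim. Take two stronger monotone CSEs with $y=z_h^1\le y'=z_h^2$ and $y'>0$.

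\emph{Case 1: $y>0$.} By Proposition \ref{separate}, the outcomes agree up to $y$. If $y=y'$, then $s_1^*=s_2^*$, so they agree above $y$ too. Suppose $y<y'$. Lemma \ref{ceiling} gives $u(\bar t,s_2^*,y)\le U_2(y)=u(\bar t,s_1^*,y)$, so $s_2^*\ge s_1^*$. Then
\[
V_2(y)\ge g(\bar t,s_2^*,[y',1],y)>g(\bar t,s_1^*,[y,1],y)=V_1(y),
\]
a contradiction.

\emph{Case 2: $y=0$.} We show that this is impossible. Let $p$ be the pooled action in equilibrium 1. Then $u(\bar t,p,z)\ge0$ for all $z$, and $g(\bar t,p,[0,1],0)\ge0$. By C(i), $g(\bar t,p,0,0)<0$. Thus $g(\bar t,p,\cdot,0)$ is continuous, non-decreasing and not constant, and so $g(\bar t,p,[y',1],0)>0$. If $s_2^*\ge p$, Lemma \ref{ceiling} makes this number a lower bound for $V_2$, contrary to Lemma \ref{shape}.

Hence $s_2^*<p$. Choose $\tilde t<\bar t$ with $u(\tilde t,s_2^*,1)\ge u(\bar t,p,1)$. By A(ii), $u(\tilde t,s_2^*,z)\ge u(\bar t,p,z)\ge0$ for all $z$. Let $\Phi$ be the function (\ref{phi}) for sender $z$ and actions $0$ and $s_2^*$. Then $\Phi(0)\le\tilde t$. Also $\Phi(t_2(z))=\bar t$, because $u(\bar t,s_2^*,z)\le U_2(z)\le u(t_2(z),0,z)$. Lemma \ref{transport} gives $\bar t-\tilde t\le e^{L\bar s}t_2(z)$. The right side vanishes as $z\downarrow0$ by Lemma \ref{shape}, a contradiction.

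Finally, a universal pool at action $p$ has $u(\bar t,p,z)\ge0$ for all $z$ and $g(\bar t,p,[0,1],0)\ge0$, which Assumption E excludes. If the original $T$ is unbounded, B(iv) excludes trade at the truncation level $\bar t$.
\end{proof}

\paragraph{Example 2}
The exception for universal pools is needed. Let types be uniform, $u=t-s/(1+z)$, $g=x+z+xz-t$ and $T=\{1/4\}$. Assumptions A--D hold. Pooling at any $p\in[0,1/4]$ gives every agent non-negative utility. No sender gains from a higher action. A lower action is attributed to type $0$, so no receiver gains from it. Each such pool is therefore a stronger monotone CSE.

\subsection{Reaction sets with gaps}\label{secgaps}

A closed set $T$ that is not an interval has a \emph{gap}: points $t^-<t^+$ in $T$ with no point of $T$ between them.

\begin{theorem}[Multiple stronger monotone CSEs]\label{gaps}
Let $T\subset\mathbb R_+$ be closed with a gap $(t^-,t^+)$. Let types be uniform and
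\[
u=t-\frac{s^2}{z},\qquad g=\kappa(1-e^{-\rho x})(1-e^{-\rho z})-t.
\]
Assumptions A--E hold for all $\kappa,\rho>0$. There is $\kappa$ such that, for all large $\rho$, the market has two stronger monotone CSEs. In one, no sender receives more than $t^-$. In the other, every sender $z>1/\rho$ receives at least $t^+$.
\end{theorem}

In this market most senders are of nearly the same quality and a few are much worse. If everyone is paid below the gap, even the best sender is too close to the average to justify a raise across it. If only the worst senders are paid below the gap, receivers pay that raise to avoid them. Theorems \ref{uniqueness} and \ref{gaps} give the following characterization.

\begin{corollary}
Let $T\ne\{0\}$ be a non-empty closed subset of $\mathbb R_+$. The stronger monotone CSE outcome is unique in every market satisfying Assumptions A--E if and only if $T$ is an interval.
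\end{corollary}

\section{Concluding remarks}

Under Assumptions A--E, a regulator may impose any closed pay scale without destroying equilibrium. A floor and a positive ceiling also determine the outcome. A scale with a gap need not, so its evaluation may require a further selection among equilibria.

Two questions remain. We do not know whether Assumption D(ii) can be dropped from Theorem \ref{uniqueness}. Also, the market in Theorem \ref{gaps} depends on the gap, and we have not characterized the markets in which a given grid yields a unique outcome.

\appendix
\begin{center}{\LARGE\textbf{Appendix}}\end{center}

\section{Proof of Lemma \ref{basic}}

(a) We have $U(z)=\max\{0,\sup_{s\in S^*}u(\tau(s),s,z)\}$, and similarly for $V$. On-path pairs lie in $[0,\bar t]\times[0,\bar s]$, so uniform continuity on compact sets makes $U$ and $V$ continuous. If $s<s'$ in $S^*$ and $\tau(s)\ge\tau(s')$, no sender would choose $s'$. Level sets of $\sigma$ are intervals, so consistency gives the stated beliefs.

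Among entrants, $\xi$ is non-decreasing because $m$ is. Entrants are the highest receivers because $g$ is non-decreasing in $x$. Thus $\sigma\circ G^{-1}$ and $\xi\circ G^{-1}$ are quantile functions of one distribution, and they agree at interior continuity points.

(b) Suppose the three inequalities hold. Since $z\in\operatorname{supp}\mu(\sigma(z))$, stronger monotonicity gives $\operatorname{supp}\mu(s)\subset[z,1]$. Hence $\mathbb E_{\mu(s)}g(t,s,\cdot,x)>V(x)$. If $s\notin S^*$, this violates item 4 of Definition \ref{cse}. If $s\in S^*$, optimality for sender $z$ gives $\tau(s)<t$. Receiver $x$ then gets more than $V(x)$ by choosing $s$. \qed

\section{Proof of Lemma \ref{ladder}}

By induction and A(ii), the right side of (\ref{rung}) is non-negative. The left side exceeds it at $s_k=s_{k-1}$ and is negative at $s_k=\bar s$. So there is a unique solution $s_k\in(s_{k-1},\bar s)$, and it is continuous in the cutoffs. By A(ii), a sender $z\ge\varepsilon$ in $Q_k$ weakly prefers rung $j$ to rung $j-1$ for $j\le k$, and the reverse for $j>k$. The senders' conditions therefore hold for all cutoffs.

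We use Theorem 2 of Schmeidler (1973). Consider a game with an atomless interval of players and finitely many actions. Suppose payoffs are measurable in the player and depend continuously on the distribution of the others' actions, and on nothing else that the others do. Then some measurable pure profile is a best reply for almost every player.

Let receivers choose rungs. Given the masses $(p_0,\dots,p_N)$ of their choices, define cutoffs by $G(q_k)=p_0+\dots+p_{k-1}$ and pay $\pi_k(x)$. These payoffs are continuous in $(x,p)$, so the theorem applies.

If rungs $j<k$ are both used, then $Q_j\le_cQ_k$, $Q_j\ne Q_k$ and $s_k>0$. When a receiver weakly prefers $k$ to $j$, all higher receivers strictly prefer it. This follows from B(iii), or from B(ii) if $j$ means staying out. Choices are thus non-decreasing outside a null set. By the definition of the cutoffs, almost every receiver in a used $Q_k$ chooses $k$. By continuity, $k$ is optimal on all of $Q_k$. \qed

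\section{Proof of Lemma \ref{limit}}

\paragraph{Step 1: Limits.}
For $z\in(0,1)$, let $(t^n(z),s^n(z),[a^n(z),b^n(z)])$ be the rung of ladder $n$ with $q_k\le z<q_{k+1}$. These four functions are non-decreasing and uniformly bounded. By Helly's theorem, a subsequence converges pointwise to $(t^\circ,s^\circ,a^\circ,b^\circ)$. Call a type in $(0,1)$ \emph{regular} if all four limits are continuous there. All but countably many types are regular.

Let $(t,s,a,b)$ be the right limits of these functions on $(0,1)$ and their left limits at $1$. Then $t(z)\in\{0\}\cup T$ and $z\in Q(z):=[a(z),b(z)]$. Say that $z$ is \emph{out} if $0\notin T$ and $t(z)=0$. When $0\notin T$, zero is isolated in $\{0\}\cup T$, so being in or out is preserved by all these limits.

Put $\pi(w,x)=0$ if $w$ is out, and $\pi(w,x)=g(t(w),s(w),Q(w),x)$ otherwise. Let $n\to\infty$ in the ladder conditions and then take one-sided limits. For all $z,w\in(0,1]$, this gives
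\begin{equation}\label{ic}
\begin{aligned}
U(z)&:=u(t(z),s(z),z)\ge\max\{0,u(t(w),s(w),z)\},\\
V(z)&:=\pi(z,z)\ge\max\{0,\pi(w,z)\}.
\end{aligned}
\end{equation}
When $0\in T$, the bound $V\ge0$ uses $\pi_0\ge0$, which follows from B(i). As in Lemma \ref{basic}, $U$ and $V$ are continuous.

Set $\sigma(z)=\xi(z)=\eta$ for out types, and $\sigma(z)=\xi(z)=s(z)$ otherwise. The market clears. By (\ref{ic}), entrants with equal actions have equal reactions, so $\tau(s(z))=t(z)$ is well defined and non-decreasing.

\paragraph{Step 2: Entry.}
Let $z$ be out and let $w$ enter. By right continuity, some $z'>z$ is also out. Since $t(w)>0$, (\ref{ic}) forces $s(w)>0$. Applying (\ref{ic}) to $z'$, with A(ii) and B(ii), gives $u(t(w),s(w),z)<0$ and $\pi(w,z)<0$. This is the entry rule in Definition \ref{cse}.

\paragraph{Step 3: Beliefs.}
On the path, let $\mu(s)=G_{\operatorname{cl}\sigma^{-1}(s)}$. Off the path, let $\mu(s)$ be the point mass at
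\[
y(s)=\sup\{w:\sigma(w)<s\},\qquad\sup\emptyset=0.
\]
These beliefs are consistent, and $\sigma,\mu,\tau,m$ are stronger monotone. To deduce receiver optimality from (\ref{ic}), we show that $\mu(\sigma(z))$ and $G_{Q(z)}$ give the same payoffs for each entrant $z$. This is immediate if $s(z)=0$ and $g$ does not depend on the sender's type there. Otherwise $g$ is strictly increasing in the sender's type at $s(z)$. Let $P=\sigma^{-1}(\sigma(z))$.

Take $w<w'$ in $P$. Their actions and reactions agree, and both endpoints of $Q(w')$ are at least those of $Q(w)$. If the intervals differed, receiver $w$ would violate (\ref{ic}). So $Q$ is constant on $P$, and $P\subset Q(z)$.

Conversely, let $w$ be interior to $Q(z)$. Take $z_r\to z$ from the side used to define $Q(z)$. For large $r$, a neighborhood of $w$ lies in the interior of $[a^\circ(z_r),b^\circ(z_r)]$. Each type in it shares the rung of $z_r$ for large $n$. Hence $(t(w),s(w))=(t^\circ(z_r),s^\circ(z_r))$. Letting $r\to\infty$ gives $w\in P$. Thus $Q(z)=\operatorname{cl}P$.

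\paragraph{Step 4: Deviations.}
Suppose that $s\ge0$ is off the path, $t\in T$, $u(t,s,z)>U(z)$ and $g(t,s,y(s),x)>V(x)$. By continuity, we may take $z$ and $x$ regular and $t\in F_n$ for all large $n$. Necessarily $t>0$. Let $(t,\alpha_n,[\beta_n,\gamma_n])$ be the rung with reaction $t$ in ladder $n$.

Sender $z$ does not prefer this rung to her own, whose utility tends to $U(z)<u(t,s,z)$. So $\alpha_n>s$ for large $n$. A regular $w<y(s)$ has $\sigma(w)<s$. For large $n$ she is therefore on a lower rung, which means $w<\beta_n$. Hence $\liminf\beta_n\ge y(s)$. Receiver $x$ does not prefer the rung either, so
\[
V(x)\ge\liminf_n g(t,\alpha_n,[\beta_n,\gamma_n],x)\ge g(t,s,y(s),x)>V(x),
\]
a contradiction. \qed

\section{Proof of Lemma \ref{shape}}

Suppose the types choosing some $s\in S^*$ have closure $[a,b]$, with $a<b$ and $t=\tau(s)<\bar t$.

First let $g$ be strictly increasing in $z$ at $s$. Fix $x\in(a,b)$. For $z<b$ close to $b$, we have $g(t,s,z,x)>g(t,s,[a,b],x)=V(x)$. Raise $t$ slightly, preserving this inequality, and then raise $s$ by so little that sender $z$ still gains strictly. This contradicts Lemma \ref{basic}(b).

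Otherwise $s=0$ and $g$ does not depend on $z$ there. Every sender accepts $(t,0)$, so nobody stays out and $a=0$. Then $V(x)=g(t,0,0,x)\ge0$ on $(0,b)$. Letting $x\downarrow0$, C(i) gives $t=0$. So $0\in T$, and types $z\in(0,b)$ have $U(z)=0$ and $V(z)=g(0,0,0,z)$. Now C(ii) contradicts Lemma \ref{basic}(b).

Thus pooling occurs only at $\bar t$. Since $\tau$ is strictly increasing, the CSE is well-behaved.

The last claim is clear if $z_\ell>0$. If $z_\ell=0<z_h$, let $(\tilde t,\tilde s)$ be the limit of $(t(z),s(z))$ at $0$. By A(ii) and continuity, $u(\tilde t,\tilde s,z)\ge0$ for all $z$. By Lemma \ref{basic}(a), $V(z)\to g(\tilde t,\tilde s,0,0)\ge0$. So C(i) gives $\tilde t=0$, and hence $\tilde s=0$. Applying C(i) to $(t,0)$ with $t\downarrow0$ gives $g(0,0,0,0)\le0$, so $V(z)\to0$. \qed

\section{Proof of Lemma \ref{transport}}

Monotonicity is immediate. For $r\in[0,1]$ and $t\in(0,\bar t]$, let $\theta(r,t)$ be the right side of (\ref{psi}) with $(s',z')$ replaced by $(s,z)+r(s'-s,z'-z)$. Then $\theta$ is continuous and non-decreasing in both arguments, and $\theta(0,t)=t$. While $\theta<\bar t$, the implicit function theorem gives
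\[
\partial_r\theta=(s'-s)(-g_s/g_t)+(z'-z)(-g_z/g_t).
\]
For $t<t'$ put $d(r)=\theta(r,t')-\theta(r,t)$. By D(ii), $d'\le L(s'-s+z'-z)d$ until the upper curve reaches $\bar t$. After that, $d$ is non-increasing. This proves the bound for $\Psi$. The same argument with $-u_s/u_t$ proves it for $\Phi$ when $s>0$. Continuity covers $t=0$ and, for $\Phi$, $s=0$. \qed

\section{Proof of Proposition \ref{separate}}

\paragraph{Step 1: Entry thresholds.}
Suppose $z_\ell^i<\min\{z_\ell^j,y\}$, where $\{i,j\}=\{1,2\}$. Pick a continuity point $z$ of $\sigma_i$ strictly between these numbers. Sender $z$ can imitate a lower entrant with a positive reaction, so $U_i(z)>0$ by A(ii). Also $t_i(z)>\min T$ and $g(t_i(z),s_i(z),z,z)\ge0$. A slightly lower feasible reaction, at action $s_i(z)$, gives both sender $z$ and receiver $z$ positive utility. Both stay out in equilibrium $j$, which contradicts Lemma \ref{basic}(b).

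So either all types below $y$ stay out in both equilibria, and we are done, or $z_\ell^1=z_\ell^2=:z_0<y$. Let $Y$ be the set of common continuity points of $\sigma_1$ and $\sigma_2$ in $(z_0,y)$. For $z\in Y$ and $k=1,2$, we have $0<t_k(z)<\bar t$, $s_k(z)>0$ and $V_k(z)=g(t_k(z),s_k(z),z,z)$.

\paragraph{Step 2: A distance between equilibria.}
For $z\in Y$, put $\hat s(z)=\max\{s_1(z),s_2(z)\}$ and
\begin{align*}
I_k(z)&=\max\{t\in[0,\bar t]:u(t,\hat s(z),z)\le U_k(z)\},\\
J_k(z)&=\max\{t\in[0,\bar t]:g(t,\hat s(z),z,z)\ge V_k(z)\}.
\end{align*}
These are the sender's asking reaction and the receiver's bid for the higher action, capped at $\bar t$. We claim that
\begin{equation}\label{bid}
t_k(z)\le J_k(z)\le I_k(z),
\end{equation}
with equalities if $s_k(z)=\hat s(z)$. Only $J_k\le I_k$ for $s_k<\hat s$ needs proof. If it failed, any $t\in(I_k,J_k)$ would lie in $T$, since $T$ is an interval and $I_k\ge t_k$. The pair $(t,\hat s)$ would then violate Lemma \ref{basic}(b).

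Define $\Lambda=\max\{|I_1-I_2|,|J_1-J_2|\}$. If $s_i(z)=\hat s(z)$ and $j$ is the other index, (\ref{bid}) gives
\begin{equation}\label{distance}
\Lambda(z)=\max\{I_j(z)-t_i(z),\ t_i(z)-J_j(z)\}.
\end{equation}

\paragraph{Step 3: Growth of the distance.}
Let $\nu(z)=z+\sum_k(t_k(z)+s_k(z))$, which is bounded and increasing. We prove that, for $y_0<y_1$ in $Y$,
\begin{equation}\label{gronwall}
\Lambda(y_1)\le e^{L(\nu(y_1)-\nu(y_0))}\Lambda(y_0).
\end{equation}
Put $t_*=\frac12\min_kt_k(y_0)$ and $s_*=\min_ks_k(y_0)$. Work on the compact box with reactions in $[t_*,\bar t]$, actions in $[s_*,\bar s]$ and types in $[y_0,y_1]$. There the derivatives in D(i) are bounded and uniformly continuous, and $u_t$ and $-g_t$ are bounded away from zero. Integrating along segments gives a non-decreasing $\omega$, with $\omega(0+)=0$, such that
\begin{equation}\label{modulus}
\big|[u(p',z')-u(p,z')]-[u(p',z)-u(p,z)]\big|\le\omega(|z'-z|)\,\|p'-p\|_1
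\end{equation}
for reaction-action pairs $p,p'$. The same holds for $g$, where $p,p'$ are triples of reaction, action and sender type, and $z,z'$ are receiver types.

Take $z<z'$ in $Y\cap[y_0,y_1]$ and put $\delta=\nu(z')-\nu(z)$. Choose $i$ with $s_i(z')=\hat s(z')$, and let $j$ be the other index. Functions written without an argument are evaluated at $z$. The symbol $\lesssim$ denotes an inequality up to an error $C\omega(z'-z)\delta$, where constants $C$ depend only on the box.

In equilibrium $j$, agents of type $z$ do not prefer the choices of type $z'$, which lie within distance $\delta$ of their own. By (\ref{modulus}), and then A(ii) and B(iii),
\begin{align*}
U_j(z')&\lesssim u(t_j,s_j,z')\le u(I_j,\hat s,z')&&\text{if }I_j<\bar t,\\
V_j(z')&\lesssim g(t_j,s_j,z,z')\le g(J_j,\hat s,z,z').
\end{align*}

In equilibrium $i$, we have $0\le\hat s-s_i\le s_i(z')-s_i\le\delta$. Since $u(I_i,\hat s,z)\le u(t_i,s_i,z)$, the derivative bounds and (\ref{bid}) give $0\le J_i-t_i\le I_i-t_i\le C\delta$. By (\ref{modulus}), and then optimality for agents of type $z'$,
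\begin{align*}
u(I_i,\hat s,z')&\lesssim u(t_i,s_i,z')\le U_i(z'),\\
g(J_i,\hat s,z,z')&\lesssim g(t_i,s_i,z,z')\le V_i(z')&&\text{if }J_i<\bar t.
\end{align*}

Changing the reaction by $h=C'\omega(z'-z)\delta$ absorbs these errors, for a constant $C'$ that depends only on the box. Since $\delta$ is bounded, $h\le t_*$ when $z'-z$ is small. We obtain
\begin{align*}
U_j(z')&\le u(I_j+h,\hat s,z')\quad\text{if }I_j+h<\bar t,& U_i(z')&\ge u(I_i-h,\hat s,z'),\\
V_i(z')&\ge g(J_i+h,\hat s,z,z')\quad\text{if }J_i+h<\bar t,& V_j(z')&\le g(J_j-h,\hat s,z,z').
\end{align*}
Let $\Phi$ be (\ref{phi}) for sender $z'$, from action $\hat s$ to $\hat s(z')$. Let $\Psi$ be (\ref{psi}) for receiver $z'$, from $(\hat s,z)$ to $(\hat s(z'),z')$. The four inequalities give
\begin{align*}
I_j(z')&\le\Phi(I_j+h),& t_i(z')&\ge\Phi(I_i-h),\\
t_i(z')&\le\Psi(J_i+h),& J_j(z')&\ge\Psi(J_j-h).
\end{align*}
The two on the left also hold in the excluded cases, where their right sides equal $\bar t$. By (\ref{distance}) at $z'$ and Lemma \ref{transport},
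\[
\Lambda(z')\le e^{L\delta}\big(\Lambda(z)+2C'\omega(z'-z)\delta\big).
\]
Iterate over a partition of $[y_0,y_1]$ with points in $Y$. The increments $\delta$ sum to $\nu(y_1)-\nu(y_0)$, so the total error vanishes with the mesh. This proves (\ref{gronwall}), whether or not $\nu$ is continuous.

\paragraph{Step 4: The distance starts at zero.}
Let $z\downarrow z_0$ along a sequence in $Y$ on which the same index $i$ has the higher action.

Suppose $z_0>0$. All four utilities $U_k(z),V_k(z)$ tend to $0$ by continuity. The limit $(\tilde t,\tilde s)$ of $(t_i,s_i)$ therefore satisfies $u(\tilde t,\tilde s,z_0)=g(\tilde t,\tilde s,z_0,z_0)=0$. Strict monotonicity in the reaction gives $\limsup I_j\le\tilde t\le\liminf J_j$. So $\Lambda\to0$ by (\ref{distance}).

Suppose $z_0=0$. By Lemma \ref{shape}, $t_1,t_2\to0$, and $t_i-J_j\le t_i$. Let $\Phi$ be (\ref{phi}) for sender $z$, from action $0$ to $\hat s$. Since $U_j\le u(t_j,0,z)$ and $U_i\ge u(0,0,z)$,
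\[
I_j-t_i\le\Phi(t_j)-\Phi(0)\le e^{L\bar s}t_j.
\]
Again $\Lambda\to0$.

\paragraph{Step 5: Conclusion.}
By (\ref{gronwall}), $\Lambda=0$ on $Y$. Thus $I_j=J_j=t_i<\bar t$, which gives $U_1=U_2$ and $V_1=V_2$ on $Y$. By continuity and Step 1, they agree on $(0,y]$.

Take $z<z'$ in $(z_0,y)$ and suppose $s_1(z)>s_2(z')$. As $U_1(z)=U_2(z)$, sender $z$ weakly prefers $(t_1(z),s_1(z))$ to $(t_2(z'),s_2(z'))$. The first pair must then have the higher reaction, so sender $z'$ strictly prefers it by A(ii). This gives $U_1(z')>U_2(z')$, a contradiction. Hence $s_1(z)\le s_2(z')$, and symmetrically $s_2(z)\le s_1(z')$. Actions therefore agree on $Y$, and equal utilities force equal reactions. \qed

\section{Proof of Lemma \ref{ceiling}}

If $z_h<1$, continuity of $U$ shows that $s^*$ is the pooled action. The inequalities are then optimality conditions, and continuity of $V$ gives equality at $z_h$.

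Let $z_h=1$. Sender $1$ is indifferent between $(t(1),s(1))$ and the weakly larger pair $(\bar t,s^*)$. By A(ii), lower senders weakly prefer the former, which gives the first inequality. For $z<1$, define $p(z)$ by $u(\bar t,p(z),z)=U(z)$. Since $t(z)<\bar t$, we have $p(z)>s(z)$. Also $p(z)\to s^*$ as $z\uparrow1$. If $g(\bar t,s^*,1,x)>V(x)$, then $g(\bar t,p(z),z,x)>V(x)$ for some $z<1$. An action slightly below $p(z)$ then violates Lemma \ref{basic}(b).

In both cases $U(z)<u(\bar t,0,z)$ for $z<z_h$, so the first inequality gives $s^*>0$. \qed

\section{Proof of Theorem \ref{gaps}}

Write $f(y)=1-e^{-\rho y}$, and let $f(Q)$ be the mean of $f$ on $Q$. Then $g(t,s,Q,x)=\kappa f(x)f(Q)-t$. Assumptions A, B and D follow directly, with $L=0$. Assumptions C(i) and E hold because $f(0)=0$, and C(ii) holds because $f(z)>0$ for $z>0$. Set
\[
c_0=\int_0^1(1-e^{-r})(e^{-r}-e^{-1})\,dr>0,\qquad
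\kappa>\frac{2t^+}{c_0},\qquad
\rho>\max\Big\{2,\frac{\kappa}{t^+-t^-}\Big\}.
\]
Fix $\varepsilon$ and a finite $F\subset T$ containing $t^-$ and $t^+$. Let $q^*$ denote the lower cutoff of the rung with reaction $t^+$. We construct one equilibrium ladder with $q^*=1$ and one with $q^*\le1/\rho$. Lemma \ref{limit}, applied to each family, then gives the two CSEs.

\paragraph{A ladder with $q^*=1$.}
Take an equilibrium ladder for $F\cap[0,t^-]$. Its top rung has reaction $t^-$ and an interval of the form $[q,1]$. This rung does not mean staying out, since $t^-\in T$. As $f([q,1])\ge f([0,1])\ge1-1/\rho$, it gives receiver $x$ at least
\[
\kappa f(x)(1-1/\rho)-t^-\ge\kappa f(x)-t^+.
\]
Add the remaining reactions in $F$ as unused rungs with cutoff $1$. Each gives receiver $x$ at most $\kappa f(x)-t^+$. The senders' conditions hold for all cutoffs, so this is an equilibrium ladder for $F$.

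\paragraph{A ladder with $q^*\le1/\rho$.}
Let $\lambda\ge0$ be continuous, zero on $[0,1/\rho]$ and greater than $\kappa+t^+$ on $[2/\rho,1]$. In the game of Lemma \ref{ladder}, add $\lambda(q^*)$ to the receiver's payoff from every rung with reaction at least $t^+$. Payoffs remain continuous, and differences between used rungs remain strictly increasing in $x$. That proof therefore yields an equilibrium ladder for the modified payoffs. It suffices to show $q^*\le1/\rho$, because the added term is then zero.

If $q^*\ge2/\rho$, the rung with reaction $t^+$ pays more than $\kappa$ and all lower rungs pay at most $\kappa$. No lower rung could be used, which contradicts $q^*>0$.

Suppose $1/\rho<q^*<2/\rho$. A receiver $x<q^*$ on a used rung with interval $Q$ gets at most $\kappa f(x)f(Q)$. He could get at least $\kappa f(x)f(q^*)-t^+$. By the Cauchy--Schwarz inequality, $\int_Qf(x)f(Q)\,dx\le\int_Qf(x)^2dx$. Integrating over the rungs below $q^*$ gives
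\[
\frac{2t^+}{\rho}>t^+q^*\ge\kappa\int_0^{q^*}f(x)\big(f(q^*)-f(x)\big)dx
\ge\kappa\int_0^{1/\rho}f(x)\big(f(1/\rho)-f(x)\big)dx=\frac{\kappa c_0}{\rho}.
\]
This contradicts the choice of $\kappa$. \qed

\begin{thebibliography}{99}
\bibitem{athey} Athey, S. (2001). Single crossing properties and the existence of pure strategy equilibria in games of incomplete information. \emph{Econometrica} 69, 861--889.
\bibitem{ag} Azevedo, E. and D. Gottlieb (2017). Perfect competition in markets with adverse selection. \emph{Econometrica} 85, 67--105.
\bibitem{bs} Banks, J. and J. Sobel (1987). Equilibrium selection in signaling games. \emph{Econometrica} 55, 647--661.
\bibitem{ck} Cho, I.-K. and D. Kreps (1987). Signaling games and stable equilibria. \emph{Quarterly Journal of Economics} 102, 179--221.
\bibitem{cs} Cho, I.-K. and J. Sobel (1990). Strategic stability and uniqueness in signaling games. \emph{Journal of Economic Theory} 50, 381--413.
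\bibitem{dg} Dubey, P. and J. Geanakoplos (2002). Competitive pooling: Rothschild--Stiglitz reconsidered. \emph{Quarterly Journal of Economics} 117, 1529--1570.
\bibitem{gale} Gale, D. (1992). A Walrasian theory of markets with adverse selection. \emph{Review of Economic Studies} 59, 229--255.
\bibitem{hssa} Han, S., A. Sam and Y. Shin (2024a). Monotone equilibrium in matching markets with signaling. \emph{Journal of Economic Theory} 216, 105801. arXiv:2109.03370.
\bibitem{hssb} Han, S., A. Sam and Y. Shin (2024b). Monotone equilibrium design for matching markets with signaling. arXiv:2406.01886.
\bibitem{hopkins} Hopkins, E. (2012). Job market signaling of relative position, or Becker married to Spence. \emph{Journal of the European Economic Association} 10, 290--322.
\bibitem{mailath} Mailath, G. (1987). Incentive compatibility in signaling games with a continuum of types. \emph{Econometrica} 55, 1349--1365.
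\bibitem{ramey} Ramey, G. (1996). D1 signaling equilibria with multiple signals and a continuum of types. \emph{Journal of Economic Theory} 69, 508--531.
\bibitem{schmeidler} Schmeidler, D. (1973). Equilibrium points of nonatomic games. \emph{Journal of Statistical Physics} 7, 295--300.
\bibitem{whitmeyer} Whitmeyer, M. (2026). Labels. arXiv:2606.26064.
\end{thebibliography}

\end{document}
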